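# SHRINKING PROJECTIONS AND THE EXACT HISTORY-DEPENDENT PARALLEL COMPLEXITY OF FIXED POINT AND MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine exactly the best residual that can be guaranteed for a nonexpansive mapping, a strict pseudo-contraction or a maximal monotone operator on an infinite dimensional Hilbert space after an arbitrary finite history of evaluations. A ball containing a solution is given, and a deterministic algorithm may use $m$ further rounds of finitely many simultaneous evaluations of the mapping or of a resolvent. The optimal guarantee depends on the step sizes of the rounds only through their sum. It is approached arbitrarily closely by an explicit parallel algorithm started from a shrinking projection. For the restricted gap function, we show that a shrinking projection algorithm with deepened half-spaces and one evaluation per round is exactly optimal after every history. Finally, we compute the optimal residual in an example where simultaneous evaluations are indispensable.

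*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 68Q25.

*Key words and phrases.* Shrinking projection, strict pseudo-contraction, variational inequality, parallel algorithm, oracle complexity, subgame perfect method.

## 1. Introduction

Let $H$ be a real Hilbert space and let $0\le\tau<1$. Recall that $T:H\to H$ is a $\tau$-strict pseudo-contraction when
$$\|Tx-Ty\|^2\le\|x-y\|^2+\tau\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H,$$
and that $T$ is nonexpansive when $\tau=0$. After a linear change of variables, these mappings are the resolvents of maximal monotone operators. Their fixed point problems therefore include monotone variational inequalities.

The hybrid method of Nakajo and Takahashi [10] uses the fact that each value of $T$ determines a half-space containing $\mathrm{Fix}(T)$. The shrinking projection method of Takahashi, Takeuchi and Kubota [18] keeps all these half-spaces and projects the initial point onto their intersection. Tan, Xu and Li [19] combined both methods with inertial terms, and also studied versions in which $T$ is evaluated along a second sequence. In their experiments, keeping all half-spaces was beneficial, the choice of evaluation points mattered, and inertia had no consistent effect. These comparisons lead to a basic question.

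*Given the evaluations made so far, what is the smallest error that can still be guaranteed, and where should the next evaluations be made?*

For the residual, the answer is known before the first evaluation. Suppose that a fixed point of a nonexpansive mapping lies within distance $R$ of the initial point. Lieder [8] and Kim [7] showed that the $m$th point of the Halpern iteration [6], with suitable parameters, has residual at most $2R/m$. Park and Ryu [15] proved that this is optimal. Other algorithms with the same bound were found in [21] and classified in [22, 20].

Optimality at every intermediate stage, called subgame perfection, was introduced by Grimmer, Shu and Wang [4]. It has been achieved for function values in convex minimization [4, 5, 23]. To our knowledge, the exact published bounds for the nonexpansive fixed point residual concern only the empty history.

We answer the question for deterministic algorithms on an infinite dimensional space, with a known bound $R$ and an arbitrary finite history. As in the parallel model of Nemirovski [11], an algorithm works in rounds and may evaluate finitely many points in each round. Round $j$ uses the resolvent with step $\kappa_j$. An evaluation of a $\tau$-strict pseudo-contraction corresponds to the step $(1-\tau)/2$. Our results are as follows.

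(i) The optimal residual is given exactly by two dual formulas: a maximum over monotone extensions of the history by one dimension, and an infimum over finite weighted networks (Theorem 3.3). Both involve the steps only through $s=\kappa_1+\dots+\kappa_m$. Thus, *after every history, $m$ adaptive rounds are worth exactly one round of the resolvent with step $s$.*

(ii) Each network gives an explicit algorithm that achieves its bound (Theorem 3.1). For a fixed additive accuracy relative to the size of the data, the number of evaluations per round can be taken polynomial in the length of the history and independent of $m$ (Proposition 3.4).

(iii) For the restricted gap function, one evaluation per round suffices. A shrinking projection algorithm with deepened half-spaces is exactly optimal after every history, even among parallel algorithms (Theorem 4.1).

Simultaneous evaluations cannot be dropped from (i), as Remark 5.3 shows. For algorithms with one evaluation per round, our residual formula is a lower bound, and we do not determine their exact optimal residual. Nor do we claim that nearly optimal networks can be found efficiently.

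Section 2 describes the model and proves two lemmas. Section 3 treats the residual, and Section 4 treats the gap function. Section 5 contains the examples.

## 2. Preliminaries

From now on, $H$ is infinite dimensional, $R>0$, and the initial point is translated to the origin. The projection onto a nonempty closed convex set $C$ satisfies
$$\|x-P_Cy\|^2\le\|x-y\|^2-\|P_Cy-y\|^2,\quad\forall x\in C,\ y\in H.\tag{2.1}$$
We identify operators with their graphs. A set of pairs is monotone if $\langle u-u',r-r'\rangle\ge0$ for any two of its elements $(u,r)$ and $(u',r')$.

**Lemma 2.1** ([9, 1]). *In a Hilbert space, every monotone set is contained in a maximal monotone set. For $\kappa>0$, a monotone set $A$ is maximal if and only if every point $y$ can be written as $y=u+\kappa r$ with $(u,r)\in A$. This pair is then unique, and the mapping $A_\kappa:y\mapsto r$ is $1/\kappa$-Lipschitz.*

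We call $(u,r)$ the *evaluation of $A$ at $y$ with step $\kappa$*, and $\|r\|$ its *residual*.

Let $\kappa=(1-\tau)/2$. Expanding the squares shows that $T$ is a $\tau$-strict pseudo-contraction if and only if
$$A=\{(y-\kappa(y-Ty),\ y-Ty):y\in H\}\tag{2.2}$$
is monotone. By Lemma 2.1, this is a bijection between $\tau$-strict pseudo-contractions on $H$ and maximal monotone operators. Moreover, $A_\kappa=I-T$ and $A^{-1}(0)=\mathrm{Fix}(T)$. Hence all results below apply to $T$ with $\kappa_j=(1-\tau)/2$.

A *history* is a finite set $\mathcal H=\{(u_i,r_i):1\le i\le n\}$, where $n\ge0$. Let $\mathcal A$ be the class of maximal monotone operators that contain $\mathcal H$ and have a zero of norm at most $R$. We always assume that $\mathcal A\ne\emptyset$. Put
$$V=\operatorname{span}\{u_i,r_i:1\le i\le n\},\qquad C=\{x\in H:\langle r_i,u_i-x\rangle\ge0,\ 1\le i\le n\},$$
and fix a unit vector $\omega\perp V$. The set $C$ contains the zeros of every $A\in\mathcal A$, and $C=(C\cap V)+V^\perp$. Under (2.2), its half-spaces are those of the shrinking projection algorithms in [19].

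Fix $m\ge1$ and steps $\kappa_1,\dots,\kappa_m>0$. Write
$$s_j=\kappa_j+\dots+\kappa_m,\qquad s=s_1,\qquad s_{m+1}=0.$$
An *algorithm* is a deterministic rule which, in round $j=1,\dots,m$, selects a nonempty finite subset of $H$ from the previous answers and receives the evaluations at its points with step $\kappa_j$. No span or continuity condition is imposed. The *optimal residual* is
$$\mathrm{Res}=\inf_{\text{algorithms}}\ \sup_{A\in\mathcal A}\ \min\{\|r\|:(u,r)\text{ is an answer or belongs to }\mathcal H\}.$$

A *profile* is a mapping $g:V\to V\oplus\mathbb R\omega$ such that
$$\mathcal H\cup\{(z-sg(z),g(z)):z\in V\}\tag{2.3}$$
is monotone. It is *admissible* if this set remains monotone when some pair $(x^*,0)$ with $x^*\in V\oplus\mathbb R\omega$ and $\|x^*\|\le R$ is added.

For a profile, write $g(z)=p(z)+q(z)\omega$ with $p(z)\in V$, and put $\xi(z)=z-sp(z)$. Monotonicity gives
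$$\langle\xi(z)-\xi(z'),p(z)-p(z')\rangle\ge s\,(q(z)-q(z'))^2.\tag{2.4}$$
It also shows that $g$ is Lipschitz and that $(\xi,p,q)=(u_i,r_i,0)$ at $z=u_i+sr_i$.

The next lemma spreads the direction $\omega$ over $m$ rounds. It uses a resisting oracle in the sense of [13] and a weighted form of the shift that underlies the lower bound in [15].

**Lemma 2.2.** *Let $g$ be a profile. For every algorithm, one can choose answers to its queries and a unit vector $\omega'\perp V$ with the following properties.*

(i) *The answer $(u,r)$ to a query $y$ in round $j$ satisfies $u+\kappa_jr=y$.*

(ii) *The set $S$ consisting of $\mathcal H$ and all answers is monotone.*

(iii) *For each $(u,r)\in S$, there is $z\in V$ such that*
$$P_Vr=p(z),\qquad\langle r,\omega'\rangle=q(z),\qquad\langle u,r\rangle=\langle\xi(z),p(z)\rangle-sq(z)^2.\tag{2.5}$$

*Proof.* By (2.4) and Lemma 2.1, the set $\{(\xi(z),p(z)):z\in V\}$ is maximal monotone in $V$. Hence $\xi+\kappa_jp$ maps $V$ onto $V$ for every $j$.

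Once the queries of round $j$ are announced, choose a unit vector $e_j$ orthogonal to $V$, to $e_1,\dots,e_{j-1}$, and to all queries of rounds $1,\dots,j$. For a query $y$ of this round, take $z$ with $\xi(z)+\kappa_jp(z)=P_Vy$. Set $\sigma_0=\sqrt s\,q(z)$ and $\sigma_j=\dots=\sigma_m=0$. Determine $\sigma_1,\dots,\sigma_{j-1}$ successively from
$$(\kappa_j-\kappa_i)\sigma_{i-1}-(\kappa_j+\kappa_i)\sigma_i=\sqrt{\kappa_i}\,\langle y,e_i\rangle.\tag{2.6}$$
Answer with
$$u=\xi(z)-\sum_{i=1}^{j}\sqrt{\kappa_i}\,(\sigma_{i-1}+\sigma_i)e_i,\qquad r=\frac{y-u}{\kappa_j}.$$
Then (i) holds.

At the end of the run, (2.6) also holds for $j\le i\le m$, because both sides vanish. Consequently, $u\in V\oplus\operatorname{span}\{e_1,\dots,e_m\}$, $P_Vu=\xi(z)$, $P_Vr=p(z)$, and
$$\langle u,e_i\rangle=-\sqrt{\kappa_i}\,(\sigma_{i-1}+\sigma_i),\qquad\langle r,e_i\rangle=\frac{\sigma_{i-1}-\sigma_i}{\sqrt{\kappa_i}},\qquad1\le i\le m.$$
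The pairs of $\mathcal H$ have the same form, with all $\sigma_i=0$. For two pairs of $S$, telescoping gives
$$\langle u-u',r-r'\rangle=\langle\xi(z)-\xi(z'),p(z)-p(z')\rangle-(\sigma_0-\sigma_0')^2,$$
which is nonnegative by (2.4). This proves (ii). Finally, put $\omega'=\sum_{i=1}^m\sqrt{\kappa_i/s}\,e_i$. The last two identities in (2.5) follow by telescoping as well. □

For symmetric matrices, $Q\preceq L$ means that $L-Q$ is positive semidefinite.

**Lemma 2.3.** *Let $Q\preceq L$ be symmetric matrices. Suppose that all entries of $Q$ are positive and all off-diagonal entries of $L$ are nonpositive. Then $Q\preceq D\preceq L$ for some positive definite diagonal matrix $D$.*

*Proof.* The off-diagonal entries of $L-Q$ are negative. By the Perron–Frobenius theorem, its least eigenvalue has a positive eigenvector $\phi$. Thus $(L-Q)\phi\ge0$. Put $D_{kk}=(L\phi)_k/\phi_k$. Every symmetric matrix $B$ satisfies
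$$x^{\mathsf T}Bx=\sum_k\frac{(B\phi)_k}{\phi_k}x_k^2-\sum_{k<l}B_{kl}\phi_k\phi_l\Big(\frac{x_k}{\phi_k}-\frac{x_l}{\phi_l}\Big)^2.$$
Applying this to $L-D$ and $D-Q$ shows that both are positive semidefinite. In particular, $D_{kk}\ge Q_{kk}>0$. □

## 3. A parallel algorithm and the optimal residual

In this section, we associate a parallel algorithm with each network of weights, and then prove that these algorithms approach the optimal residual.

Elements of $H^K$ are written as $\mathbf v=(v^1,\dots,v^K)$, and $K\times K$ matrices act on them in the usual way. For $c\in\mathbb R^K$, put $c^{\mathsf T}\mathbf v=\sum_kc_kv^k$. Consider weights
$$a_{ki}\ge0,\quad b_{kl}=b_{lk}\ge0,\quad c_k>0,\quad\theta>0,\quad\nu_k\ge0,\quad\sum_k\nu_k=1,$$
where $1\le k,l\le K$, $k\ne l$ and $1\le i\le n$. Let $N=\operatorname{diag}(\nu_k)$, and define $L$ by
$$L_{kl}=-b_{kl}\quad(k\ne l),\qquad L_{kk}=c_k+\sum_ia_{ki}+\sum_{l\ne k}b_{kl}.$$
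The matrix $L$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence it is positive definite, and $L^{-1}$ has nonnegative entries. We call the weights a *network* $\mathcal N$ with $K$ nodes if
$$N+\theta^{-1}cc^{\mathsf T}\preceq L.\tag{3.1}$$

Define $\mathbf p\in V^K$ by $(L\mathbf p)^k=\sum_ia_{ki}r_i$. For $x\in H$, put
$$e(x)=\sum_{k,i}a_{ki}\langle u_i,r_i-p^k\rangle-\langle x,c^{\mathsf T}\mathbf p\rangle,\qquad\Phi(x)=\langle\mathbf p,N\mathbf p\rangle+\frac{e(x)}s+\frac{\theta}{4s^2}\big(R^2-\|x\|^2\big).$$
The maximizer of $\Phi$ on $C$ is the shrinking projection
$$\hat x=P_C\big(-2s\theta^{-1}c^{\mathsf T}\mathbf p\big)\in V.$$
We call $E(\mathcal N)=\Phi(\hat x)$ the *cost* of the network. Finally, define $\bar{\mathbf u}\in V^K$ by $(L\bar{\mathbf u})^k=\sum_ia_{ki}u_i+c_k\hat x$.

The weights are multipliers for monotonicity inequalities. Set
$$\mathcal E_x(\mathbf v,\mathbf g)=\sum_{k,i}a_{ki}\langle v^k-u_i,g^k-r_i\rangle+\sum_{k<l}b_{kl}\langle v^k-v^l,g^k-g^l\rangle+\sum_kc_k\langle v^k-x,g^k\rangle.$$
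Expanding the inner products gives
$$\mathcal E_x(\mathbf v,\mathbf g)=\langle\mathbf v-\bar{\mathbf u},L(\mathbf g-\mathbf p)\rangle-\langle x-\hat x,c^{\mathsf T}(\mathbf g-\mathbf p)\rangle+e(x).\tag{3.2}$$
Neither these definitions nor (3.2) require (3.1).

**Theorem 3.1.** *Let $A\in\mathcal A$ and let $\mathcal N$ be a network with $K$ nodes. By Lemma 2.3, choose a positive definite diagonal matrix $D$ with $N+\theta^{-1}cc^{\mathsf T}\preceq D\preceq L$. Put*
$$\Lambda=s^{-1}D^{-1}(L-D),\qquad M_j=s_j(I+s_j\Lambda)^{-1},\qquad\Theta_j=\frac{\kappa_j}{s_j}(I+s_{j+1}\Lambda)^{-1}.$$
*Starting from $\mathbf w_1=\bar{\mathbf u}-2sL^{-1}N\mathbf p$ and $\mathbf p_1=\mathbf p$, compute for $j=1,\dots,m$*
$$\begin{cases}\mathbf y_j=\mathbf w_j+\kappa_j\mathbf p_j-2M_j(\mathbf p_j-\mathbf p),\\ g_j^k=A_{\kappa_j}y_j^k,\quad v_j^k=y_j^k-\kappa_jg_j^k,\quad1\le k\le K,\\ \mathbf w_{j+1}=\mathbf w_j+\Theta_j(\mathbf v_j-\mathbf w_j),\\ \mathbf p_{j+1}=\mathbf p_j+\Theta_j(\mathbf g_j-\mathbf p_j).\end{cases}\tag{3.3}$$
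*Then*
$$\min_k\|g_m^k\|^2\le\sum_k\nu_k\|g_m^k\|^2\le E(\mathcal N).$$

*Proof.* We use the inner product $\langle\mathbf v,\mathbf g\rangle_D=\langle\mathbf v,D\mathbf g\rangle$. For this inner product, $\Lambda$ is self-adjoint and positive semidefinite. Hence $M_j$ and $\Theta_j$ are commuting self-adjoint operators with
$$0\preceq\Theta_j\preceq\frac{\kappa_j}{s_j}I\preceq\kappa_jM_j^{-1}.\tag{3.4}$$
Also, $\Theta_m=I$, so $\mathbf p_{m+1}=\mathbf g_m$. Put $\mathbf d_j=\mathbf g_j-\mathbf p_j$, $\beta_1=0$ and
$$\beta_{j+1}=\beta_j+\langle\mathbf v_j-\mathbf w_j,M_j^{-1}\Theta_j\mathbf d_j\rangle_D.$$

**Step 1.** We prove that $\beta_{m+1}+\|\mathbf g_m-\mathbf p\|_D^2\le0$. By (3.3),
$$\mathbf v_j-\mathbf w_j=-\kappa_j\mathbf d_j-2M_j(\mathbf p_j-\mathbf p).$$
Therefore the linear terms in $\mathbf d_j$ cancel in the following difference:
$$\big(\beta_{j+1}+\|\mathbf p_{j+1}-\mathbf p\|_D^2\big)-\big(\beta_j+\|\mathbf p_j-\mathbf p\|_D^2\big)=\langle\mathbf d_j,(\Theta_j-\kappa_jM_j^{-1})\Theta_j\mathbf d_j\rangle_D.$$
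The right side is nonpositive by (3.4). Summing over $j$ proves the claim.

**Step 2.** With $\mathbf h=\mathbf g_m-\mathbf p$, we prove that
$$\langle\mathbf v_m-\mathbf w_1,L\mathbf h\rangle+s\langle\mathbf h,D\mathbf h\rangle\le0.\tag{3.5}$$
For $j<m$, let $\lambda_j=1/s_{j+1}-1/s_j>0$. Then
$$M_{j+1}^{-1}=M_j^{-1}+\lambda_jI,\qquad M_{j+1}^{-1}\Theta_j=\lambda_jI.$$
These two relations give, for all $\mathbf v,\mathbf g\in H^K$,
$$\begin{aligned}&\langle\mathbf v-\mathbf w_{j+1},M_{j+1}^{-1}(\mathbf g-\mathbf p_{j+1})\rangle_D+\beta_{j+1}\\&\qquad=\langle\mathbf v-\mathbf w_j,M_j^{-1}(\mathbf g-\mathbf p_j)\rangle_D+\beta_j+\lambda_j\langle\mathbf v-\mathbf v_j,\mathbf g-\mathbf g_j\rangle_D.\end{aligned}$$
Take $(\mathbf v,\mathbf g)=(\mathbf v_m,\mathbf g_m)$. The last term is nonnegative, because $A$ is monotone and $D$ is diagonal. It follows that
$$\langle\mathbf v_m-\mathbf w_1,M_1^{-1}\mathbf h\rangle_D\le\langle\mathbf v_m-\mathbf w_m,M_m^{-1}\mathbf d_m\rangle_D+\beta_m=\beta_{m+1}.$$
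Since $DM_1^{-1}=L/s$, Step 1 yields (3.5).

**Step 3.** We estimate the residual. Let $x^*$ be a zero of $A$ with $\|x^*\|\le R$. By (3.5) and the choices of $\mathbf w_1$ and $D$,
$$\langle\mathbf v_m-\bar{\mathbf u},L\mathbf h\rangle\le-s\langle\mathbf h,N\mathbf h\rangle-\frac s\theta\|c^{\mathsf T}\mathbf h\|^2-2s\langle\mathbf p,N\mathbf h\rangle.$$
Young's inequality gives
$$-\langle x^*-\hat x,c^{\mathsf T}\mathbf h\rangle\le\frac s\theta\|c^{\mathsf T}\mathbf h\|^2+\frac\theta{4s}\|x^*-\hat x\|^2.$$
Insert both estimates into (3.2), and use $\mathcal E_{x^*}(\mathbf v_m,\mathbf g_m)\ge0$. We obtain
$$\begin{aligned}\langle\mathbf g_m,N\mathbf g_m\rangle&\le\langle\mathbf p,N\mathbf p\rangle+\frac{e(x^*)}s+\frac\theta{4s^2}\|x^*-\hat x\|^2\\&\le\Phi(x^*)+\frac\theta{4s^2}\|x^*-\hat x\|^2\le\Phi(\hat x).\end{aligned}$$
The last inequality is (2.1), since $x^*\in C$. □

For a nonempty finite set $Z\subset V$, let
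$$U_Z=\sup_{A\in\mathcal A}\ \min_{z\in Z}\|A_sz\|.$$
This is the guarantee of a single round with step $s$ at the points of $Z$. We next show that networks with the same number of nodes do as well. The passage to Gram matrices in the proof comes from performance estimation [2, 17].

**Lemma 3.2.** (i) *For every nonempty finite $Z\subset V$ and every $\varepsilon>U_Z$, there is a network with $|Z|$ nodes and $E(\mathcal N)\le\varepsilon^2$.*

(ii) *There is an admissible profile $g$ with $\|g(z)\|\ge\inf_ZU_Z$ for all $z\in V$.*

*Proof.* **Step 1.** We reduce to $V\oplus\mathbb R\omega$. Let $Z=\{z^1,\dots,z^K\}$. For $(\mathbf g,x)\in H^K\times C$, put $v^k=z^k-sg^k$. Denote by $f_\alpha(\mathbf g,x)$ the finitely many functions
$$\langle v^k-u_i,g^k-r_i\rangle,\qquad\langle v^k-v^l,g^k-g^l\rangle,\qquad\langle v^k-x,g^k\rangle,\qquad R^2-\|x\|^2.\tag{3.6}$$
By Lemma 2.1, $U_Z$ is the supremum of $\min_k\|g^k\|$ subject to $f_\alpha\ge0$ for all $\alpha$. This system is feasible because $\mathcal A\ne\emptyset$.

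Make the replacements
$$g^k\mapsto P_Vg^k+\|g^k-P_Vg^k\|\,\omega,\qquad x\mapsto P_Vx-\|x-P_Vx\|\,\omega.$$
They preserve the norms, the condition $x\in C$, and the first and fourth types of functions in (3.6). They do not decrease the second type, by the triangle inequality, or the third, by the Cauchy–Schwarz inequality.

The inequalities $f_\alpha\ge-1$ bound $\|x\|$ and all $\|g^k\|$. Compactness in $V\oplus\mathbb R\omega$ now has two consequences. First, $U_Z$ is attained with all $g^k$ and $x$ in this space. Second, if $U_Z<\varepsilon'<\varepsilon$, there is $t>0$ such that no point of $H^K\times C$ satisfies
$$\|g^k\|^2-\varepsilon'^2\ge0\quad\forall k,\qquad f_\alpha(\mathbf g,x)+t\ge0\quad\forall\alpha.\tag{3.7}$$

**Step 2.** We find the weights. The left sides in (3.7) are affine functions of the projections $P_Vg^1,\dots,P_Vg^K,P_Vx$ and of the Gram matrix of $g^1,\dots,g^K,x$. Since $V^\perp$ is infinite dimensional, the only restrictions on these data are that $P_Vx\in C$ and that the Gram matrix dominates the Gram matrix of the projections. By the Schur complement criterion, these restrictions define a convex set.

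Hence the vectors of left sides in (3.7) form a convex set that misses the nonnegative orthant. By separation, there are $\nu_k,\mu_\alpha\ge0$, not all zero, such that
$$\sum_k\nu_k(\|g^k\|^2-\varepsilon'^2)+\sum_\alpha\mu_\alpha(f_\alpha+t)\le0\quad\text{on }H^K\times C.$$
Evaluating at a feasible point shows that $\nu\ne0$. Normalize so that $\sum_k\nu_k=1$, and discard the nonnegative terms $t\mu_\alpha$.

Since $\langle v^k-x,g^k\rangle\le\|z^k-x\|^2/(4s)$, the function
$$\sum_k\langle v^k-x,g^k\rangle+\frac Ks(R^2-\|x\|^2)$$
is bounded above. Adding a sufficiently small positive multiple of it makes the multipliers of the last two types in (3.6) positive, at the price of replacing $\varepsilon'$ by $\varepsilon$. Name the four types of multipliers $a_{ki}/s$, $b_{kl}/s$, $c_k/s$ and $\theta/(4s^2)$. Then
$$\langle\mathbf g,N\mathbf g\rangle+\frac1s\mathcal E_x(\mathbf z-s\mathbf g,\mathbf g)+\frac\theta{4s^2}(R^2-\|x\|^2)\le\varepsilon^2\quad\text{on }H^K\times C.\tag{3.8}$$

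**Step 3.** We prove (i). For $q\in\mathbb R^K$, take
$$g^k=p^k+q_k\omega,\qquad x=\hat x-2s\theta^{-1}(c^{\mathsf T}q)\,\omega\in C.$$
By (3.2), inequality (3.8) becomes
$$\Phi(\hat x)-q^{\mathsf T}\big(L-N-\theta^{-1}cc^{\mathsf T}\big)q\le\varepsilon^2.$$
Scaling $q$ gives (3.1), and taking $q=0$ gives $E(\mathcal N)\le\varepsilon^2$.

**Step 4.** We prove (ii). Put $U=\inf_ZU_Z$. Consider the pairs $(g,x)$ with $g:V\to V\oplus\mathbb R\omega$, $x\in C\cap(V\oplus\mathbb R\omega)$, $\|x\|\le R$, and
$$s\|g(z)\|\le\|z\|+R,\quad\forall z\in V.\tag{3.9}$$
They form a compact space in the product topology. Let $F_Z$ be the closed subset on which the functions (3.6) for $Z$ are nonnegative and $\|g(z)\|\ge U$ for $z\in Z$.

Nonnegativity of (3.6) implies (3.9) on $Z$. Hence $F_Z\ne\emptyset$: extend the maximizer from Step 1 by zero outside $Z$. Since $F_{Z\cup Z'}\subset F_Z\cap F_{Z'}$, all the sets $F_Z$ have a common point. It gives the required profile. □

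We can now prove the main result.

**Theorem 3.3.** *Let $H$ be an infinite dimensional real Hilbert space, let $R>0$, and let $\mathcal H$ be a finite history with $\mathcal A\ne\emptyset$. For deterministic algorithms using $m$ rounds of finitely many evaluations with steps $\kappa_1,\dots,\kappa_m$,*
$$\mathrm{Res}=\max_{g\ \mathrm{admissible}}\ \inf_{z\in V}\|g(z)\|=\inf_{\mathcal N}\sqrt{E(\mathcal N)}.\tag{3.10}$$
*In particular, $\mathrm{Res}$ depends only on $\mathcal H$, $R$ and $s=\kappa_1+\dots+\kappa_m$. For a $\tau$-strict pseudo-contraction, $m$ rounds give exactly the same optimal residual as one round of evaluations of the operator* (2.2) *with step $m(1-\tau)/2$.*

*Proof.* Let $g$ be an admissible profile, and write its additional point as $x^*=x+t\omega$ with $x\in V$. Given an algorithm, take $S$ and $\omega'$ from Lemma 2.2 and put $x'=x+t\omega'$. Then $\|x'\|\le R$. By (2.5), each $(u,r)\in S$ satisfies, for some $z\in V$,
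$$\langle u-x',r\rangle=\langle z-sg(z)-x^*,g(z)\rangle\ge0,\qquad\|r\|^2\ge\|p(z)\|^2+q(z)^2=\|g(z)\|^2.$$
Thus $S\cup\{(x',0)\}$ is monotone and extends to some $A\in\mathcal A$. Since evaluations are unique, the algorithm applied to $A$ receives precisely the chosen answers. Therefore $\inf_z\|g(z)\|\le\mathrm{Res}$ for every admissible profile.

For the profile given by Lemma 3.2 (ii), Theorem 3.1 and Lemma 3.2 (i) yield
$$\mathrm{Res}\le\inf_{\mathcal N}\sqrt{E(\mathcal N)}\le\inf_ZU_Z\le\inf_{z\in V}\|g(z)\|\le\mathrm{Res}.$$
This proves (3.10). The remaining assertions hold because profiles and costs involve the steps only through $s$. □

The next result bounds the number of evaluations per round. It uses Maurey's sampling argument [16].

**Proposition 3.4.** *In the setting of Theorem 3.3, let $\Delta$ be the largest of the numbers $R/s$, $\|u_i\|/s$ and $\|r_i\|$. For $0<\delta\le1/2$, there is a network with at most $(3n+2)^{\lceil\delta^{-3}\rceil}$ nodes such that*
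$$\sqrt{E(\mathcal N)}\le\mathrm{Res}+10\delta\Delta.$$

*Proof.* Start with a network whose cost $E$ satisfies $\sqrt E\le\mathrm{Res}+\delta\Delta/2$.

We may assume that $\|\hat x\|\le2R$. Indeed, $\hat x$ depends continuously on $\theta$ and tends to $P_C0$, of norm at most $R$, as $\theta\to\infty$. If $\|\hat x\|>2R$, increase $\theta$ until $\|\hat x\|=2R$. This preserves (3.1). It does not increase the cost, because the new function $\Phi$ is smaller than the old one at the new maximizer.

Apply Theorem 3.1 with one round of step $s$. Its queries are
$$\mathbf y=\bar{\mathbf u}+s\mathbf p-2sL^{-1}N\mathbf p.$$
Put $t=L^{-1}N\mathbf 1\ge0$. From $N\preceq L$ we get $\|N^{1/2}L^{-1}N^{1/2}\|\le1$, and hence $\sum_k\nu_kt_k^2\le1$. Thus the set $G=\{k:t_k\le\delta^{-1/2}\}$ has $\nu$-mass at least $1-\delta$.

Every admissible profile satisfies $\|g(0)\|\le R/s$, so $\mathrm{Res}\le\Delta$. Since $(1-\delta)^{-1/2}\le1+\delta$, we obtain
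$$\sup_{A\in\mathcal A}\min_{k\in G}\|A_sy^k\|\le(1+\delta)\sqrt E<\mathrm{Res}+2\delta\Delta.\tag{3.11}$$

Because $L^{-1}$ has nonnegative entries and $(L\mathbf 1)_k=c_k+\sum_ia_{ki}$, we have
$$p^k\in\operatorname{conv}\{0,r_1,\dots,r_n\},\qquad\bar u^k\in\operatorname{conv}\{\hat x,u_1,\dots,u_n\}.$$
Hence, for $k\in G$, the point $y^k$ lies in the convex hull of
$$Y=4\delta^{-1/2}\{0,\hat x,u_1,\dots,u_n,\pm sr_1,\dots,\pm sr_n\}.$$
The elements of $Y$ have norm at most $8s\Delta\delta^{-1/2}$.

Let $J=\lceil\delta^{-3}\rceil$, and let $Z$ be the set of averages of $J$ elements of $Y$, with repetitions allowed. Then $|Z|\le(3n+2)^J$. The average of $J$ independent $Y$-valued random vectors with mean $y^k$ has mean square error at most $(8s\delta\Delta)^2$. So each $y^k$ with $k\in G$ is within distance $8s\delta\Delta$ of $Z$.

Since $A_s$ is $1/s$-Lipschitz, (3.11) gives $U_Z<\mathrm{Res}+10\delta\Delta$. Lemma 3.2 (i) finishes the proof. □

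**Remark 3.5.** (i) Take the empty history, $K=1$, $D=L$ and a nonexpansive mapping $T$. Then (3.3) reduces to the inertial recursion
$$y_{j+1}=y_j+\frac{m-j}{m-j+1}(Ty_j-Ty_{j-1}),\qquad y_1=0,\quad Ty_0:=0.$$
This is the dual Halpern method of Yoon, Kim, Suh and Ryu [21]. Algorithm (3.3) couples $K$ such recursions through $\Lambda$.

(ii) Theorem 3.3 applies again after each round. Fix a tolerance, choose a network within this tolerance for the enlarged history and the remaining rounds, and restart (3.3) whenever its cost is smaller than the current one. The resulting algorithm is within that tolerance of the optimal guarantee at every stage of its run.

## 4. An optimal shrinking projection algorithm for the gap function

In this section, the error of a point $\bar x$ is measured by the restricted gap function (compare [14])
$$\operatorname{gap}_A(\bar x)=\sup\{\langle r,\bar x-u\rangle:(u,r)\in A,\ \|u\|\le R\}.$$
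It is nonnegative for $A\in\mathcal A$. Suppose, for instance, that $A=f+N_\Omega$, where $f$ is monotone and continuous and $N_\Omega$ is the normal cone of a closed convex subset $\Omega$ of the ball of radius $R$. For $\bar x\in\Omega$, we then recover the dual gap $\sup_{u\in\Omega}\langle f(u),\bar x-u\rangle$ of the variational inequality.

An algorithm now returns an arbitrary point $\bar x\in H$ after its last round. Put
$$\mathrm{Gap}=\inf_{\text{algorithms}}\ \sup_{A\in\mathcal A}\operatorname{gap}_A(\bar x).$$
For $t\ge0$, define
$$\Gamma(\mathcal H,t)=\max\big\{\gamma:\ x\in H,\ \ \|x\|^2+4t\gamma\le R^2,\ \ \langle r,u-x\rangle\ge\gamma\ \ \forall(u,r)\in\mathcal H\big\},\tag{4.1}$$
where $\mathcal H\ne\emptyset$ is required if $t=0$. The value $\gamma=0$ is feasible, and $x$ may be replaced by $P_Vx$. Hence the maximum exists and is nonnegative.

**Theorem 4.1.** *In the setting of Theorem 3.3, let $A\in\mathcal A$ and $\mathcal H_1=\mathcal H$. For $j=1,\dots,m$, compute*
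$$\begin{cases}\gamma_j=\Gamma(\mathcal H_j,s_j),\\ C_j=\{x\in H:\langle r,u-x\rangle\ge\gamma_j\ \ \forall(u,r)\in\mathcal H_j\},\\ x_j=P_{C_j}0,\\ r_{n+j}=A_{\kappa_j}x_j,\quad u_{n+j}=x_j-\kappa_jr_{n+j},\\ \mathcal H_{j+1}=\mathcal H_j\cup\{(u_{n+j},r_{n+j})\}.\end{cases}\tag{4.2}$$
*Return $\bar x=\sum_{i=1}^{n+m}\lambda_iu_i$, where the probability vector $\lambda$ minimizes*
$$\sum_i\lambda_i\langle r_i,u_i\rangle+R\Big\|\sum_i\lambda_ir_i\Big\|.\tag{4.3}$$
*Then*
$$\operatorname{gap}_A(\bar x)\le\gamma_m\le\dots\le\gamma_1=\Gamma(\mathcal H,s)=\mathrm{Gap}.$$

*Proof.* Put $\gamma_{m+1}=\Gamma(\mathcal H_{m+1},0)$.

**Step 1.** We prove that $\gamma_{j+1}\le\gamma_j$. Suppose not, and let $(\gamma_{j+1},x)$ be feasible in the problem defining $\gamma_{j+1}$. Then $x\in C_j$, so (2.1) gives $\|x\|^2\ge\|x_j\|^2+\|x-x_j\|^2$. The new constraint gives
$$\gamma_{j+1}\le\langle r_{n+j},x_j-x\rangle-\kappa_j\|r_{n+j}\|^2\le\frac{\|x-x_j\|^2}{4\kappa_j}.$$
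Consequently,
$$R^2\ge\|x\|^2+4s_{j+1}\gamma_{j+1}\ge\|x_j\|^2+4s_j\gamma_{j+1}>\|x_j\|^2+4s_j\gamma_j.$$
Thus the quadratic constraint in the problem defining $\gamma_j$ is strict at $(\gamma_j,x_j)$. Its linear constraints hold at both $(\gamma_j,x_j)$ and $(\gamma_{j+1},x)$. A small move from the first point toward the second stays feasible and increases $\gamma$, a contradiction.

**Step 2.** We prove that $\operatorname{gap}_A(\bar x)\le\gamma_{m+1}$. By the minimax theorem, the minimum of (4.3) equals
$$\max_{\|x\|\le R}\min_i\langle r_i,u_i-x\rangle=\gamma_{m+1}.$$
If $(u,r)\in A$ and $\|u\|\le R$, monotonicity gives
$$\langle r,\bar x-u\rangle\le\sum_i\lambda_i\langle r_i,u_i-u\rangle\le\gamma_{m+1}.$$

**Step 3.** We prove that $\mathrm{Gap}\ge\gamma_1$. We may assume that $\gamma_1>0$. Fix $0<\gamma<\gamma_1$ and put $q_0=\sqrt{\gamma/s}$. The point $x_1$ lies in $V$, and
$$\mathcal H\cup\{(x_1-sq_0\omega,\ q_0\omega)\}$$
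is monotone, because $\langle r_i,u_i-x_1\rangle\ge sq_0^2$ for $i\le n$. Extend this set to a maximal monotone operator $B$ on $V\oplus\mathbb R\omega$. Then $g=B_s|_V$ is a profile, and
$$\langle\xi(z)-x_1,p(z)\rangle\ge s(q(z)-q_0)^2,\quad\forall z\in V.$$

Given any algorithm, take $S$ and $\omega'$ from Lemma 2.2, and let $\bar x$ now denote its output. Put $x'=x_1-2sq_0\omega'$. Then $\|x'\|^2=\|x_1\|^2+4s\gamma<R^2$. By (2.5), every $(u,r)\in S$ satisfies, for some $z$,
$$\langle r,u-x'\rangle=\langle\xi(z)-x_1,p(z)\rangle-sq(z)^2+2sq_0q(z)\ge\gamma.$$

Choose a unit vector $d$ orthogonal to $x'$, to $\bar x$, and to all vectors occurring in $S$. Take $\eta>0$ so small that $u^\circ=x'+\eta d$ has norm at most $R$. Put $r^\circ=-(\gamma/\eta)d$. For $(u,r)\in S$,
$$\langle u-u^\circ,r-r^\circ\rangle=\langle r,u-x'\rangle-\gamma\ge0,\qquad\langle u-u^\circ,r\rangle\ge0.$$
Hence $S\cup\{(u^\circ,r^\circ),(u^\circ,0)\}$ is monotone and extends to some $A'\in\mathcal A$. On $A'$, the algorithm returns $\bar x$, and
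$$\operatorname{gap}_{A'}(\bar x)\ge\langle r^\circ,\bar x-u^\circ\rangle=\gamma.$$
Letting $\gamma\uparrow\gamma_1$ proves the claim. Steps 1 and 2 give the reverse inequality. □

**Remark 4.2.** (i) Theorem 4.1 applies to each $\mathcal H_j$. Thus $\gamma_j$ is the best guarantee available before round $j$, and (4.2) is subgame perfect for the restricted gap. Neither inertial terms nor simultaneous evaluations can improve this guarantee.

(ii) If $\gamma_j$ is replaced by $0$, the recursion (4.2) for a strict pseudo-contraction becomes the shrinking projection algorithm [19, (3.17)] on $H$ without inertia. The optimal algorithm only deepens the half-spaces, by a level $\gamma_j\le R^2/(4s)$.

(iii) Problem (4.1) is a convex program with one quadratic constraint. It is analogous to the planning problem in the Kelley-like method of Drori and Teboulle [3], whose subgame perfection for Lipschitz convex minimization was proved in [5]. Expression (4.3) is an accuracy certificate in the sense of [12].

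## 5. Examples

In this section, we evaluate the optimal guarantees for two histories.

**Example 5.1.** Let $\mathcal H=\emptyset$, so that $V=\{0\}$. A profile $g(0)=q\omega$ is admissible exactly when $sq^2\le R|q|$. Hence
$$\mathrm{Res}=\frac Rs,\qquad\mathrm{Gap}=\frac{R^2}{4s}.$$
For a $\tau$-strict pseudo-contraction, this gives $\mathrm{Res}=2R/((1-\tau)m)$. The case $\tau=0$ agrees with [7, 8, 15].

**Example 5.2.** Let $d$ be a unit vector, $\mathcal H=\{(d,d),(-d,-d)\}$ and $R\ge s$. We claim that $\mathrm{Res}$ is the unique root $\varepsilon_s\in(0,1)$ of
$$\varepsilon\operatorname{artanh}\varepsilon=\frac1s.\tag{5.1}$$

Identify $V$ with $\mathbb R$. For $0<\varepsilon<1$, define
$$\psi(p)=\begin{cases}\sqrt{\varepsilon^2-p^2},&|p|\le\varepsilon^2,\\ \varepsilon(1-|p|)/\sqrt{1-\varepsilon^2},&\varepsilon^2\le|p|\le1,\\ 0,&|p|\ge1.\end{cases}$$
On $[-1,1]$, the graph of $\psi$ consists of a circular arc and two tangent segments. Thus $\psi$ is concave and continuously differentiable there, and
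$$p^2+\psi(p)^2\ge\varepsilon^2,\qquad\int_{-1}^1\psi'(p)^2\,dp=2\varepsilon\operatorname{artanh}\varepsilon.$$

For the lower bound, take $\varepsilon=\varepsilon_s$, $q=\psi(p)$ and $\xi=s\int_0^p\psi'^2$. Then $p\mapsto z=\xi+sp$ is a bijection of $\mathbb R$, and (2.4) follows from the Cauchy–Schwarz inequality. By (5.1), the values $p=\pm1$ give the two pairs of $\mathcal H$. The resulting profile is admissible with $x^*=-s\varepsilon\omega$, because $\xi p+sq(\varepsilon-q)\ge0$. Hence $\mathrm{Res}\ge\varepsilon_s$.

For the upper bound, let a profile satisfy $\|g\|\ge\varepsilon$, where $0<\varepsilon<1$. By continuity, $p(z)$ takes every value in $[-1,1]$. By (2.4), $q$ is a function of $p$, and $q(\pm1)=0$. Moreover, every partition $-1=p_0<\dots<p_J=1$ satisfies
$$s\sum_{j=1}^J\frac{(q(p_j)-q(p_{j-1}))^2}{p_j-p_{j-1}}\le2,$$
since the corresponding increments of $\xi$ add up to $2$. By the criterion of F. Riesz, $q$ is absolutely continuous on $[-1,1]$ and $s\int q'^2\le2$.

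We have $|q|\ge\psi$ and $\psi''\le0$ on $(-\varepsilon^2,\varepsilon^2)$, while $\psi''=0$ on the two segments. Integration by parts over $[-1,1]$ gives
$$\int|q|'\psi'=-\int|q|\psi''\ge-\int\psi\psi''=\int\psi'^2.$$
Therefore $2/s\ge\int q'^2\ge2\varepsilon\operatorname{artanh}\varepsilon$, that is, $\varepsilon\le\varepsilon_s$. Theorem 3.3 proves the claim.

**Remark 5.3.** Take $m=1$, $s=1$ and $R=2$ in Example 5.2. Then $\mathrm{Res}=\varepsilon_1=0.8335\ldots$

(i) A single evaluation cannot guarantee a residual below $1$. Given a query $y$, choose a vector $t$ opposite to $y$ with $\|t\|=\max\{2-\|y\|,0\}$, in any direction if $y=0$. The assignment $\pm2d\mapsto0$, $y\mapsto t$ is nonexpansive. By Kirszbraun's theorem followed by a projection, it extends to a nonexpansive mapping $F:H\to[0,t]$, which has a fixed point of norm at most $2$. The operator
$$\Big\{\Big(\frac{x+Fx}2,\frac{x-Fx}2\Big):x\in H\Big\}$$
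belongs to $\mathcal A$, and its residual at $y$ is $\|y-t\|/2\ge1$. Thus simultaneous evaluations can strictly improve the optimal residual, although by Theorem 4.1 they never improve the optimal gap.

(ii) The infimum over networks in (3.10) need not be attained. For a fixed number of nodes, the costs in this example form a semialgebraic set defined over $\mathbb Q$. Its infimum is algebraic by the Tarski–Seidenberg theorem. On the other hand, (5.1) gives $\exp(2/\varepsilon_1)=(1+\varepsilon_1)/(1-\varepsilon_1)$, so $\varepsilon_1$ is transcendental by Lindemann's theorem.
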